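# Constrained Classification Is Equivalent to Class-Probability Estimation with Error Bars

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize, for every statistical model, the guarantees that a general-purpose algorithm can give for classification with convex objectives and constraints on the confusion vector. Existing plug-in guarantees for this problem assume strict feasibility, and they deteriorate as the feasibility slack $s$ shrinks. We show that the exact substitute for strict feasibility is an error bar for the class-probability model. Given a model with error $\rho$ and an error bar $\hat\rho\ge\rho-s$, our plug-in algorithm violates the constraints by about $\hat\rho$ and has excess objective about $\rho+(\rho-\hat\rho)_+/s$. Conversely, any algorithm that handles a single linear constraint yields a model and an error bar of matching quality, at a polylogarithmic cost in sample size. At zero slack, constrained classification is therefore equivalent to constructing honest confidence sets. As consequences, we find the slack at which adaptation to unknown smoothness breaks down, show that adaptation to unknown sparsity needs constant slack, and show that without slack no algorithm is universally consistent.

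## 1 Introduction

Requirements on fairness, coverage or precision turn classification into constrained optimization over confusion matrices. The standard route to a consistent algorithm is the plug-in method: estimate the class probabilities once, then combine cost-sensitive decision rules built from that estimate [14, 24, 16].

Tavker, Ramaswamy and Narasimhan (2020) [24] developed this method for *confusion vectors*, which are expectations of arbitrary bounded statistics of the instance, label and prediction. If the class-probability model has error $\rho$, their classifier has excess objective and constraint violation $O(\sqrt\rho)$, up to sampling error. Narasimhan et al. (2024) [16] later obtained bounds linear in $\rho$. Both analyses assume strict feasibility, with constants that blow up as the slack vanishes. Tavker et al. also propose replacing the plug-in step by more direct learning methods.

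This leaves a basic question open. Are probability estimation and strict feasibility artifacts of the method, or does the problem require them?

We answer by proving that constrained classification is equivalent to an estimation task. The task is to estimate the class probabilities *and report how wrong the estimate is*. The report may understate the error by at most the slack times the permitted excess objective. At constant slack the report is unnecessary. At zero slack it must be the radius of an honest confidence ball, which can be much harder to obtain than the estimate.

The reason is that the two errors of a constrained learner behave differently. Its excess objective cannot be observed, because the optimum is unknown. Its constraint violation can be measured on held-out data. We construct problems on which a near-optimal learner must either locate the errors of a given probability model or violate its constraint by a comparable amount. In the first case we improve the model. In the second case the measured violation is an error bar.

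**Contributions.** (i) We give a plug-in algorithm that uses an error bar and needs neither smoothness nor strict feasibility (Section 3). (ii) Our main result is the converse, which holds for every family of distributions, for distribution-dependent rates, and for all slacks down to zero (Section 4). (iii) We derive sharp limits on adaptation, which already apply to maximizing coverage under a precision constraint (Section 5).

**Related Work.** Relaxing constraints by a *known* estimation error is standard for fixed hypothesis classes [22, 1], as is correcting a classifier on held-out data [25]. Chzhen, Hebiri and Taturyan (2025) [8] give post-processing guarantees in terms of the quality of estimated losses and constraints. Rahimi, Pougkakiotis and Kalogerias (2026) [19] study constrained learning over universal classes.

The closest negative results concern constraints that must hold without violation. Sun (2021) [23] shows that uniform feasibility and uniform optimality can be incompatible. Reeve, Cannings and Samworth (2023) [20] show that subgroup selection with guaranteed validity needs known smoothness. Our learners may violate the constraints and are never asked for a confidence statement. We prove that they produce one anyway.

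The limits of honest confidence sets are well studied [11, 6, 21, 17, 4]. The factor-two smoothness window and the quadratic statistic used for Section 5 come from that literature, particularly Robins and van der Vaart (2006) [21]. Our testing lower bounds use Ingster's method [10]. The need to know one's own error also recalls Bakushinskii's theorem on ill-posed problems [3].

Langford and Zadrozny (2005) [12] recover probabilities from unconstrained classifiers, without error bars. Our reduction instead runs a betting scheme in the style of Orabona and Pál (2016) [18] at every instance. To our knowledge, the equivalence and its consequences for adaptation are new.

## 2 Preliminaries and Background

Examples are drawn i.i.d. from a distribution $D$ on $\mathcal X\times[n]$, with $n\ge2$, marginal $\mu$ and class probabilities $\eta:\mathcal X\to\Delta_n$. The error of a model $\hat\eta:\mathcal X\to\Delta_n$ is
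$$\rho=\mathbf E\|\eta(X)-\hat\eta(X)\|_1 .$$

**Confusion vectors.** Following [24], statistics $\sigma:\mathcal X\times[n]\times[n]\to[0,1]^d$ assign to each randomized classifier $h:\mathcal X\to\Delta_n$ the vector
$$C[h]=\mathbf E_{X,Y}\,\mathbf E_{\hat Y\sim h(X)}\,\sigma(X,Y,\hat Y).$$
Ordinary and group-specific confusion matrices are special cases.

**Learning problem.** A *problem* consists of statistics $\sigma$, an objective $\psi:[0,1]^d\to[0,1]$ and a constraint function $\phi:[0,1]^d\to\mathbb R$. Both functions are convex and 1-Lipschitz in $\ell_\infty$. Other Lipschitz constants are handled by rescaling, and several constraints by taking their maximum. The optimal value is
$$\psi^*=\inf\{\psi(C[h]):\phi(C[h])\le0\}.$$
The *excess* of $h$ is $\psi(C[h])-\psi^*$, and its *violation* is $\phi(C[h])$. A problem is *linear* if $d=2$ and $\psi,\phi$ are affine.

The problem has *slack* $s\ge0$ under $D$ if $\phi(C[h])\le-s$ for some $h$. Positive slack is strict feasibility in Slater's form, and slack zero is plain feasibility.

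**Guarantees.** Fix a family $\mathcal P$ of distributions, a slack $s$, and arbitrary functions $v,\epsilon:\mathcal P\to\mathbb R_+$.

**Definition 1 (Learnability).** A problem is *$(v,\epsilon)$-learnable from $N$ examples* if some algorithm has the following guarantee. For every $D\in\mathcal P$ under which the problem has slack $s$, with probability at least $0.9$ its output has violation at most $v(D)$ and excess at most $\epsilon(D)$.

**Definition 2 (Certifiability).** The family $\mathcal P$ is *$(v,\epsilon)$-certifiable from $N$ examples* if some algorithm outputs a model $\hat\eta$ and an *error bar* $\hat\rho\ge0$ such that, for every $D\in\mathcal P$, with probability at least $0.95$,
$$\rho\le\epsilon(D),\qquad \hat\rho\le v(D),\qquad \rho\le\hat\rho+s\,\epsilon(D).\tag{1}$$

Algorithms may know $\mathcal P$, $s$ and the functions $v,\epsilon$. They do not know $D$, so they need not know the numbers $v(D)$ and $\epsilon(D)$. Constant functions express minimax guarantees, and non-constant ones express adaptive guarantees. For $s=0$, (1) asks for an honest $L_1$ confidence ball of radius at most $v(D)$. Algorithms may be randomized, and are assumed to depend measurably on the sample and the problem.

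## 3 Plug-in Algorithm with an Error Bar

In this section $\hat\eta$ and $\hat\rho$ are given. The algorithm is told neither $\rho$ nor $s$.

### 3.1 Unconstrained Subproblems

Put $\hat\sigma(x,j)=\sum_i\hat\eta_i(x)\sigma(x,i,j)$. The plug-in classifier for $\mathbf a\in\mathbb R^d$ is $g_{\mathbf a}(x)=\operatorname{argmin}_j\langle\mathbf a,\hat\sigma(x,j)\rangle$.

Algorithm 1 minimizes a convex function using such classifiers. It is a standard primal–dual scheme [2, 15] that uses one fresh instance per step.

> **Algorithm 1: Unconstrained plug-in**
>
> **Input:** a convex 1-Lipschitz $G:[0,1]^d\to\mathbb R$ and instances $x_1,\dots,x_N$.
>
> For $t=1,\dots,N$:
> 1. Let $\mathbf a_t$ be the average of the $2d$ signed basis vectors $\mathbf e$, weighted in proportion to $\exp\big(\sqrt{2\ln(2d)/N}\sum_{u<t}\langle\mathbf e,\mathbf z_u\rangle\big)$.
> 2. Choose $\mathbf b_t\in\operatorname{argmin}_{\mathbf b\in[0,1]^d}\,G(\mathbf b)-\langle\mathbf a_t,\mathbf b\rangle$.
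> 3. Set $\mathbf z_t=\hat\sigma(x_t,g_{\mathbf a_t}(x_t))-\mathbf b_t$.
>
> **Return** the uniform mixture $h_G$ of $g_{\mathbf a_1},\dots,g_{\mathbf a_N}$.

**Proposition 1.** *Let $\tau\ge\sqrt{2\ln(2d)/N}$. With probability at least $1-2(d+1)\exp(-2N\tau^2)$,*
$$G(C[h_G])\le\inf_hG(C[h])+\rho+3\tau .$$

### 3.2 Using the Error Bar

Algorithm 2 builds a pool of candidates and mixes them on held-out data. The error bar sets how much violation it tolerates.

> **Algorithm 2: Plug-in with an error bar**
>
> **Input:** a problem, $\hat\eta$, $\hat\rho$, $2N$ fresh examples and $\delta\in(0,1)$. Set $\tau=\sqrt{2\ln(18dN/\delta)/N}$.
> 1. On the first $N$ instances, run Algorithm 1 for $G=\phi$ and for each $G_l=\max\{\psi-l,\phi\}$, $l\in\{0,\frac1N,\dots,1\}$.
> 2. Let $\tilde C$ be the empirical confusion vector on the other $N$ examples.
> 3. Among mixtures $h$ of the $N+2$ candidates, minimize $\psi(\tilde C[h])$ subject to $\phi(\tilde C[h])\le\hat\rho+4\tau$.
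>
> **Return** the minimizer, or $h_\phi$ if step 3 is infeasible.

**Theorem 2.** *Suppose the problem has slack $s\ge0$. With probability at least $1-\delta$, the output $\hat h$ of Algorithm 2 satisfies*
$$\begin{aligned}\textbf{Optimality:}\quad&\psi(C[\hat h])\le\psi^*+\rho+\frac{(\rho-\hat\rho)_+}{s}+6\tau,\\ \textbf{Feasibility:}\quad&\phi(C[\hat h])\le\max\{\hat\rho,\ \rho-s\}+5\tau .\end{aligned}$$
*Here $0/0=0$, and $a/0=\infty$ for $a>0$.*

Taking $\hat\rho=0$ gives the familiar excess of order $\rho/s$. Any valid error bar, $\hat\rho\ge\rho$, removes the dependence on $s$.

## 4 Equivalence Results

Our main theorem says that no general-purpose method can improve on this scheme, beyond constants and logarithms.

**Theorem 3.** *Let $\mathcal P$ be any family of distributions, let $s\in[0,\frac16]$, and let $v,\epsilon:\mathcal P\to\mathbb R_+$ be any functions with $\epsilon\le\frac1{10}$.*

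*(a) If $\mathcal P$ is $(v,\epsilon)$-certifiable from $N$ examples, then every problem is $(v+5\tau,\ 2\epsilon+6\tau)$-learnable from $3N$ examples, where $\tau=\sqrt{2\ln(360dN)/N}$.*

*(b) If every linear problem is $(v,\epsilon)$-learnable from $N\ge2$ examples, then $\mathcal P$ is*
$$\big(c\,(v+N^{-1/2}),\ c\,(\epsilon+N^{-1/2})\big)\text{-certifiable}$$
*from $cN\log^3N$ examples. The constant $c$ depends only on the number of classes.*

The proof of (b) has three steps.

1. Given a guess $f$ for $\eta_i$, we ask the learner to select as many instances as possible while the selected labels differ from $f$ by a prescribed average amount. A near-optimal answer reveals the sign of $\eta_i-f$, up to an error governed by its own violation.
2. We turn these imperfect signs into an estimate of $\eta_i$ in $O(\log^2N)$ rounds, without knowing how imperfect they are.
3. We report a multiple of the largest violation observed as the error bar.

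**Remark (Minimax rates).** For constant $v$ and $\epsilon$, one may take $\hat\rho=v$. Then (1) just asks for an estimator with error at most $\min\{\epsilon,\ v+s\epsilon\}$. Thus, for every family, the minimax $L_1$ rate for $\eta$ determines the whole trade-off between violation and excess, up to the losses in Theorem 3.

**Remark (One linear constraint is the hardest case).** Take $s=0$, and suppose linear problems can be learned with violation $v$ and excess merely $1/10$. Part (b) gives $\rho\le\hat\rho=O(v+N^{-1/2})$. By Theorem 2, every problem can then be learned with *both* errors $O(v+\tau)$.

**Remark (Non-convex problems).** When $\rho\le\hat\rho$, convexity of $\psi$ and $\phi$ is unnecessary. In Algorithm 2, use the functions $G=\|\cdot-\mathbf z\|_\infty$ for $\mathbf z\in\{0,\frac1N,\dots,1\}^d$, and replace $N$ by $(N+1)^d$ inside the logarithm in $\tau$. By Proposition 1, every $C[h]$ lies within $\rho+4\tau$ of a candidate's confusion vector. With threshold $\hat\rho+5\tau$ in step 3, the violation is at most $\hat\rho+6\tau$ and the excess is at most $\rho+6\tau$. The zero-slack equivalence therefore covers all Lipschitz objectives and constraints, although this variant takes time exponential in $d$.

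## 5 Limits of Adaptation

Error bars are harder to obtain than estimates when the complexity of $\eta$ is unknown. We now compute what this costs. Labels are in $\{0,1\}$, and $\eta(x)=\mathbf P(Y=1\mid X=x)$.

All lower bounds use the following problem on the ordinary confusion matrix:
$$\operatorname{Prec}(q,s):\qquad\min\ \mathbf P(\hat Y=0)\quad\text{s.t.}\quad q\,\mathbf P(\hat Y=1)-\mathbf P(\hat Y=1,Y=1)\le s .$$
For $s=0$, it maximizes coverage at precision at least $q$. For $q\in[0,1]$ it is a linear problem, with statistics $\mathbf 1(\hat y=0)$ and $1-q+\mathbf 1(\hat y=1)(q-y)$. Always predicting $0$ shows that it has slack $s$ under every distribution.

**Unknown smoothness.** Fix $p$, $R\ge1$ and $\bar\beta>0$. Let $\Sigma(\beta)$ contain the distributions with $X$ uniform on $[0,1]^p$ and $\eta$ in the $\beta$-Hölder ball of radius $R$. Write
$$r_N(\beta)=N^{-\beta/(2\beta+p)}.$$
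This is the minimax rate for estimating $\eta$ and for unconstrained classification [26]. It can be attained without knowing $\beta$.

**Theorem 4.** *(a) One algorithm, told neither $\beta$ nor $s$, has the following guarantee. For every problem of fixed dimension $d$, every $\beta\le\bar\beta$, and every $D\in\Sigma(\beta)$ with slack $s$, with probability at least $0.9$ its violation is $O(r_N(\beta))$ and its excess is*
$$O\big(r_N(\beta)\big)\ \text{ if }\beta\ge\bar\beta/2,\qquad O\Big(r_N(\beta)+\sqrt{\log N}\;\frac{r_N(2\beta)}{s}\Big)\ \text{ if }\beta<\bar\beta/2 .$$

*(b) Fix $\beta<\bar\beta/2$ and $L>0$. For all large $N$ and all $s\in[0,\frac16]$, there is a level $q$ with the following property. Suppose a learner for $\operatorname{Prec}(q,s)$ has violation at most $Lr_N(\bar\beta)$ with probability at least $0.9$ when $\eta\equiv\frac12$. Then, under some $D\in\Sigma(\beta)$, its excess is $\Omega(\min\{1,r_N(2\beta)/s\})$ with probability at least $\frac12$.*

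The quantity divided by $s$ is thus the *testing* rate $r_N(2\beta)$, which is polynomially smaller than the estimation rate.

Theorem 4 also locates a phase transition. Suppose we want both errors to be $O(r_N(\beta))$ for all $\beta\in[\underline\beta,\bar\beta]$. If $\bar\beta\le2\underline\beta$, no slack is needed. Otherwise, with $s=N^{-\gamma}$, this is possible for $\gamma<\gamma^*$ and impossible for $\gamma>\gamma^*$, where
$$\gamma^*=\min_{\underline\beta\le\beta\le\bar\beta/2}\frac{\beta p}{(2\beta+p)(4\beta+p)}<0.086 .$$
In particular, adaptation over such a range already fails at slack $N^{-0.09}$.

**Unknown sparsity.** Let $X$ be uniform on $\{\pm1\}^p$, and let $\eta(x)=1/(1+\exp(-\theta^\top x))$ with $\|\theta\|_2\le1$ and $\|\theta\|_0\le k$. For $p\ge N$, penalized least squares over nets estimates $\eta$ at rate $r=\sqrt{k\ln p/N}$ without knowing $k$ [5]. By Theorem 2, a learner that is told $k$ has both errors $O(r)$ at any slack.

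**Theorem 5.** *There is a universal $c>0$ such that the following holds for all large $N$. Let $p\ge\max\{N,k^3\}$, $r\le1$ and $s\in[0,\frac16]$. For some level $q$, any learner for $\operatorname{Prec}(q,s)$ whose violation is at most $cr$ with probability at least $0.9$ under $\theta=0$ has excess at least $c\min\{1,r/s\}$, with probability at least $\frac12$, under some $k$-sparse $\theta$.*

So a learner whose violation adapts to sparsity must pay the full factor $1/s$, and the choice $\hat\rho=0$ is optimal.

**No assumptions.** With positive slack, Theorem 2 turns any consistent $\hat\eta$ into a consistent classifier. At zero slack, even consistency is lost.

**Proposition 6.** *Let $q\in(0,1)$ and let $X$ be uniform on $[0,1]$. No learner for $\operatorname{Prec}(q,0)$ makes the positive parts of both its excess and its violation tend to zero in probability for every $\eta$.*

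## 6 Conclusion

General-purpose constrained classification is equivalent to estimating class probabilities with an error bar, and the slack determines how reliable that error bar must be.

The converse concerns methods that handle all linear problems, including those with instance-dependent statistics. A particular problem can be easier. We do not know whether the factor $\log^3N$ in Theorem 3 can be removed, and Theorem 4 leaves a gap of $\sqrt{\log N}$. We have not tried to minimize the number of plug-in calls.

## Broader Impact

A small measured violation shows that a classifier nearly meets its constraints. It does not show that the accompanying loss in utility was necessary. Our results identify the additional knowledge that a general guarantee of this kind requires. Algorithm 2 deliberately permits violations up to its error bar. Where that is unacceptable, one should set $\hat\rho=0$ and accept the larger excess.

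## A Proofs

### A.1 Proof Setup

Norms of real functions on $\mathcal X$ are taken with respect to $\mu$. We use the following standard facts.

- **(F1) Hoeffding–Azuma.** Suppose each of $N$ martingale differences lies, given the past, in an interval of length 1. Their average exceeds $\tau$ in absolute value with probability at most $2\exp(-2N\tau^2)$.
- **(F2) Exponential weights** [7, Theorem 2.2]. For any $\mathbf z_t\in[-1,1]^d$, the vectors $\mathbf a_t$ of Algorithm 1 satisfy $\|\sum_t\mathbf z_t\|_\infty\le\sum_t\langle\mathbf a_t,\mathbf z_t\rangle+\sqrt{2N\ln(2d)}$.
- **(F3) U-statistics.** A U-statistic with symmetric kernel $H(Z,Z')$ on $N\ge2$ examples has variance at most $\frac4N\mathbf E\big[(\mathbf E[H\mid Z])^2\big]+\frac4{N^2}\mathbf E[H^2]$.
- **(F4) Hold-out selection** [9, Theorem 7.1]. Choose among $M$ fixed functions $f:\mathcal X\to[0,1]$ by squared loss on $N$ examples with binary labels. The choice $\hat f$ satisfies $\mathbf E\|\hat f-\eta\|_2^2\le2\min_f\|f-\eta\|_2^2+O((1+\log M)/N)$.

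### A.2 Proof of Proposition 1

Let $\hat C[h]=\mathbf E\sum_jh_j(X)\hat\sigma(X,j)$. The entries of $\eta-\hat\eta$ sum to zero and $\sigma\in[0,1]^d$, so
$$\|\hat C[h]-C[h]\|_\infty\le\rho/2\quad\text{for all }h.\tag{2}$$

Given the past, $\mathbf z_t$ has mean $\bar{\mathbf z}_t=\hat C[g_{\mathbf a_t}]-\mathbf b_t$. Since $\|\mathbf a_t\|_1\le1$, (F1) applies to $\langle\mathbf a_t,\mathbf z_t-\bar{\mathbf z}_t\rangle$ as well as to each coordinate of $\mathbf z_t-\bar{\mathbf z}_t$. Together with (F2), this gives, with the stated probability,
$$\Big\|\frac1N\sum_t\bar{\mathbf z}_t\Big\|_\infty\le\frac1N\sum_t\langle\mathbf a_t,\bar{\mathbf z}_t\rangle+3\tau .$$
We have $\hat C[h_G]=\frac1N\sum_t(\mathbf b_t+\bar{\mathbf z}_t)$. Because $G$ is Lipschitz and convex,
$$G(\hat C[h_G])\le\frac1N\sum_t\Big(G(\mathbf b_t)-\langle\mathbf a_t,\mathbf b_t\rangle+\langle\mathbf a_t,\hat C[g_{\mathbf a_t}]\rangle\Big)+3\tau .$$

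Fix any $h$. By the choice of $\mathbf b_t$, the first two terms of each summand total at most $G(\hat C[h])-\langle\mathbf a_t,\hat C[h]\rangle$. By the definition of $g_{\mathbf a_t}$, the third is at most $\langle\mathbf a_t,\hat C[h]\rangle$. Hence $G(\hat C[h_G])\le G(\hat C[h])+3\tau$. Applying (2) on both sides completes the proof. □

### A.3 Proof of Theorem 2

Consider the event that all $N+2$ candidates satisfy Proposition 1 and have $\|\tilde C-C\|_\infty\le\tau$. It fails with probability at most $(N+2)(4d+2)\exp(-2N\tau^2)\le\delta$. On this event, $\|\tilde C-C\|_\infty\le\tau$ for all mixtures too.

**Feasibility.** Proposition 1 gives $\phi(C[h_\phi])\le-s+\rho+3\tau$. Any solution of step 3 has violation at most $\hat\rho+5\tau$. So both possible outputs satisfy the bound.

**Optimality.** Let $t=(\rho-\hat\rho)_+/s$. If $t>1$ the bound is trivial, so assume $t\le1$.

Take a grid point $l\in[\psi^*,\psi^*+\frac1N]$. Then $\inf_hG_l(C[h])\le0$. Hence $h_{G_l}$ has violation at most $\rho+3\tau$ and excess at most $\rho+4\tau$.

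By convexity, the mixture $(1-t)h_{G_l}+t\,h_\phi$ has violation at most $\rho+3\tau-ts\le\hat\rho+3\tau$. It is therefore admissible in step 3. Its excess is at most $\rho+4\tau+t$. Minimizing with $\tilde C$ in place of $C$ loses at most $2\tau$. □

### A.4 Proof of Theorem 3

**Part (a).** Obtain $(\hat\eta,\hat\rho)$ from $N$ examples, and run Algorithm 2 with $\delta=0.05$ on the rest. Under (1) we have $\rho-s\le\hat\rho\le v(D)$, $\rho\le\epsilon(D)$ and $(\rho-\hat\rho)_+/s\le\epsilon(D)$. Now apply Theorem 2.

**Part (b).** Fix $D\in\mathcal P$, and write $v=v(D)$, $\epsilon=\epsilon(D)$ and $\nu=N^{-1/2}$. The procedure below does not use $v$ or $\epsilon$. We may assume $N$ is large in terms of $n$, since otherwise $\hat\rho=2$ works for a large enough $c$.

For each class $i$, run the procedure of Lemma 8. Answer each of its queries by Lemma 7, using fresh examples. This takes $O(n\log^2N)$ calls and $O(nN\log^3N)$ examples. Each call succeeds with conditional probability at least $1-1/N$, so all succeed with probability at least $0.95$. We work on that event.

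Let $\bar w$ be the largest number $w$ returned by any call. Then $\bar w\le v+2\nu$. Every answer satisfies the hypothesis of Lemma 8 with
$$\lambda=12\min\{\epsilon,\ 2s\epsilon+\bar w\}+26\nu .$$
That lemma is deterministic, so it applies even though $\lambda$ is random. Its outputs satisfy $\|\eta_i-\hat f_i\|_1\le4\lambda+2\nu$.

Let $\hat\eta(x)$ be the vector $(\hat f_i(x))_i$ normalized to sum to one, or the uniform vector if the sum is zero. This is an $\ell_1$-nearest point of $\Delta_n$, so the error at most doubles:
$$\rho\le2n(4\lambda+2\nu)=96n\min\{\epsilon,\ 2s\epsilon+\bar w\}+212n\nu .$$
Report $\hat\rho=96n\bar w+212n\nu$. Then
$$\rho\le96n\epsilon+212n\nu,\qquad\hat\rho\le96nv+404n\nu,\qquad\rho\le\hat\rho+192n\,s\epsilon .$$
These give the three conditions in (1) for any $c\ge404n$. □

#### A.4.1 From a Constrained Learner to Signs

**Lemma 7.** *Assume the hypothesis of Theorem 3(b), with $\nu\le\frac1{80}$. Fix a class $i$ and a function $f:\mathcal X\to[0,1]$, and put $g=\eta_i-f$. From $O(N\log N)$ examples one can compute $\zeta:\mathcal X\to[-1,1]$ and $w\ge0$ such that, with probability at least $1-1/N$, we have $w\le v+2\nu$ and*
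$$\|g\|_1-\mathbf E[\zeta g]\le\min\Big\{12\epsilon,\ \tfrac12\|g\|_1+24s\epsilon+12w\Big\}+26\nu .$$

*Proof.* In this proof, $h(x)$ denotes the probability that a classifier predicts label 1.

**The problems.** For $\xi\in\{\pm1\}$ and $\kappa\in\{0,\frac1N,\dots,4\}$, define
$$\sigma_1=\mathbf 1(\hat y\ne1),\qquad\sigma_2=\tfrac16\Big(1+\mathbf 1(\hat y=1)\big(\kappa-\xi\,(\mathbf 1(y=i)-f(x))\big)\Big).$$
Both take values in $[0,1]$. Let $\Pi_{\xi,\kappa}$ be the linear problem with $\psi(\mathbf u)=u_1$ and $\phi(\mathbf u)=u_2-\frac16-s$. Thus
$$\psi(C[h])=1-\mathbf Eh,\qquad\phi(C[h])=\tfrac16\big(\kappa\,\mathbf Eh-\mathbf E[h\,\xi g]\big)-s .$$
Taking $h\equiv0$ shows that it has slack $s$.

Add one more problem $\Pi_0$. It uses the statistics for $\xi=1,\kappa=0$, with $\psi(\mathbf u)=u_2$ and $\phi\equiv-s$.

To a classifier $h$ for any of these problems, associate $\zeta_h=\xi(2h-1)$. Then
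$$\|g\|_1-\mathbf E[\zeta_hg]=2\big(\mathbf E(\xi g)_+-\mathbf E[h\,\xi g]\big).\tag{3}$$

**The procedure.** Draw $B=O(\log N)$ independent samples of size $N$, with $B$ divisible by 3. Run the learner for every problem on each sample.

On $O(N\log N)$ further examples, estimate $\psi$, $\phi$ and $\mathbf E[\zeta_hg]$ for every output $h$. Each is the mean of a bounded observable variable; the last is the mean of $\zeta_h(X)(\mathbf 1(Y=i)-f(X))$.

There are $O(N)$ problems. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$ all estimates are within $\nu$, and for each problem at least $2B/3$ runs meet the guarantee of Definition 1. We work on this event.

For each problem, keep a run that is among the best $2B/3$ in estimated $\psi$ and also among the best $2B/3$ in estimated $\phi$. Two sets of this size must intersect. The kept run has estimated violation at most $v+\nu$, and true excess at most
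$$\epsilon':=\epsilon+2\nu\le\tfrac18 .$$

Let $w$ be $\nu$ plus the largest positive part of an estimated violation among the kept runs. Then $w\le v+2\nu$, and every kept run has true violation at most $w$. Return the kept $\zeta_h$ with the largest estimated $\mathbf E[\zeta_hg]$. Its true value is within $2\nu$ of the best kept one.

**First bound.** The run kept for $\Pi_0$ satisfies $\mathbf Eg_+-\mathbf E[hg]\le6\epsilon'$. So (3) is at most $12\epsilon+24\nu$.

**Second bound.** Choose $\xi$ such that $m:=\mu(\xi g\ge0)\ge\frac12$. Put $b=\mathbf E(\xi g)_+$ and
$$\kappa^*=\frac{b+6s}{m}\le2b+12s\le4 .$$
Let $\kappa$ be the largest grid point not exceeding $\kappa^*$. The classifier $\mathbf 1(\xi g\ge0)$ is feasible for $\Pi_{\xi,\kappa}$, so the kept run has $\mathbf Eh\ge m-\epsilon'$. Its violation is at most $w$, and therefore
$$\begin{aligned}\mathbf E[h\,\xi g]&\ge\kappa(m-\epsilon')-6s-6w\\&\ge b-\tfrac1N-(2b+12s)\epsilon'-6w .\end{aligned}$$
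Since $b\le\|g\|_1$, $\epsilon'\le\frac18$ and $s\le\frac16$, the quantity (3) is at most $\frac12\|g\|_1+24s\epsilon+12w+10\nu$.

Adding the selection loss $2\nu$ to each bound proves the lemma. □

#### A.4.2 From Signs to Probabilities

Ordinary bisection cannot recover from early mistakes. The next procedure can, and it loses only a constant factor in accuracy.

**Lemma 8.** *For $\nu\in(0,\frac12]$, there is a deterministic procedure that makes $O(\log^2(1/\nu))$ adaptive queries $f_t:\mathcal X\to[0,1]$, receives answers $\zeta_t:\mathcal X\to[-1,1]$, and returns $\hat f:\mathcal X\to[0,1]$. For every $f^*:\mathcal X\to[0,1]$ and $\lambda\ge0$, if all answers satisfy*
$$\mathbf E[\zeta_t(f^*-f_t)]\ge\tfrac12\|f^*-f_t\|_1-\lambda,$$
*then $\|f^*-\hat f\|_1\le4\lambda+2\nu$.*

*Proof.* The procedure runs $\lceil\log_2(1/\nu)\rceil$ epochs, each with $T=\lceil64\ln(8/\nu)\rceil$ queries. Each epoch starts from a center $f$, initially $f\equiv\frac12$. All operations are pointwise in $x$.

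Set $\gamma=\frac18$ and $W_0^+=W_0^-=\nu$. For $t=1,\dots,T$:

1. Put $p_t=f+\gamma(W_{t-1}^+-W_{t-1}^-)$, and query its truncation $f_t$ to $[0,1]$.
2. Put $\zeta_t'=-1$ where $p_t>1$, $\zeta_t'=1$ where $p_t<0$, and $\zeta_t'=\zeta_t$ elsewhere.
3. Update $W_t^\pm=(1\pm\gamma\zeta_t')W_{t-1}^\pm$.

The next center is $f'=\frac1T\sum_tf_t$. The output is the last center.

Where $p_t\notin[0,1]$, we have $\zeta_t'(f^*-p_t)=|f^*-p_t|\ge|f^*-f_t|$. Hence $\zeta_t(f^*-f_t)\le\zeta_t'(f^*-p_t)$ everywhere.

Write $u=f^*-f$ and $Z=\sum_t\zeta_t'$. The increment of $W^++W^-$ at step $t$ equals $\zeta_t'(p_t-f)$, so
$$\sum_t\zeta_t'(f^*-p_t)=uZ-(W_T^++W_T^-)+2\nu .$$

Let $y=\gamma|Z|-\gamma^2T-\ln(8/\nu)$. The inequality $\ln(1+a)\ge a-a^2$, valid for $|a|\le\frac12$, gives
$$W_T^++W_T^-\ge\nu\exp(\gamma|Z|-\gamma^2T)=8\exp(y)\ge8|u|\,y ,$$
where the last step uses $|u|\le1$. Also $|Z|=8y+T/8+8\ln(8/\nu)\le8y+T/4$. Combining these bounds,
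$$\sum_t\zeta_t(f^*-f_t)\le\frac T4\,|f^*-f|+2\nu .$$

Take expectations, and use the hypothesis and the convexity of the norm:
$$\|f^*-f'\|_1\le\tfrac12\|f^*-f\|_1+2\lambda+4\nu/T .$$
After the last epoch, the error is at most $\nu+4\lambda+8\nu/T\le4\lambda+2\nu$. □

### A.5 Proofs of Theorems 4 and 5

**Proof of Theorem 4(a).** We use a constant number of independent samples of size $N$, which affects only constants.

*The estimate.* Let $J=\lceil\frac2p\log_2N\rceil$. For $0\le j\le J$, let $V_j$ be the space of functions that are polynomials of degree at most $\lceil\bar\beta\rceil$ on each dyadic cube of side $2^{-j}$. Then $\dim V_j=O(2^{jp})$. By Taylor's theorem, $\eta$ is within $L_2$ distance $A2^{-j\beta}$ of $V_j$, where $A$ depends only on $p,R,\bar\beta$.

Estimate the coefficients of $\eta$ in an orthonormal basis of $V_j$ by sample means, and truncate the result to $[0,1]$. Its expected squared error is at most $\dim V_j/N+A^24^{-j\beta}$. Selecting $j$ by (F4) gives a model $\hat\eta$. By Markov's inequality, $g=\eta-\hat\eta$ satisfies $\|g\|_2=O(r_N(\beta))$ with probability at least $0.99$. Note that $\rho\le2\|g\|_2$.

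*The error bar.* Let $P_j$ be the orthogonal projection onto $V_j+\operatorname{span}(\hat\eta)$, with rank $K_j$ and kernel $k_j$. Put $\theta_j=\|P_jg\|_2^2$. Then
$$\theta_j\le\|g\|_2^2\le\theta_j+A^24^{-j\beta}.$$
On a fresh sample, compute
$$U_j=\frac1{N(N-1)}\sum_{t\ne t'}(y_t-\hat\eta(x_t))(y_{t'}-\hat\eta(x_{t'}))\,k_j(x_t,x_{t'}).$$
Its mean is $\theta_j$. The residuals are bounded by 1 and $\mathbf Ek_j^2=K_j$, so (F3) bounds its variance by $4\theta_j/N+4K_j/N^2$.

Let $j(\beta)=\lceil\frac2{4\beta+p}\log_2N\rceil$ and $j_0=j(\bar\beta/2)$. Set $\delta_{j_0}=0.01$, and $\delta_j=0.01/J$ for $j\ne j_0$. By Chebyshev's inequality, with probability at least $0.98$, for all $j$,
$$|U_j-\theta_j|\le\frac{\theta_j}2+z_j,\qquad z_j:=\frac2{N\delta_j}+\frac2N\sqrt{\frac{K_j}{\delta_j}} .$$
Put $M=\max_j(U_j-z_j)_+$. On this event $M\le\frac32\|g\|_2^2$, and $\theta_j\le2M+4z_j$ for all $j$. Hence, for all $j$,
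$$\rho\le2\sqrt{2M}+2\sqrt{4z_j+A^24^{-j\beta}} .\tag{4}$$

For $\beta\ge\bar\beta/2$ and $j=j_0$, the last term of (4) is at most $c_1r_N(\bar\beta)$, where $c_1$ depends only on $p,R,\bar\beta$. Report
$$\hat\rho=2\sqrt{2M}+c_1r_N(\bar\beta).$$
Then $\hat\rho=O(r_N(\beta))$ for every $\beta\le\bar\beta$, and $\rho\le\hat\rho$ when $\beta\ge\bar\beta/2$. For smaller $\beta$, taking $j=j(\beta)$ in (4) gives $\rho-\hat\rho=O(\sqrt{\log N}\,r_N(2\beta))$.

Theorem 2 with $\delta=0.05$ completes the proof, since $\tau=o(r_N(\bar\beta))$. □

**Proof of Theorem 4(b).** Fix a nonzero smooth function $\varphi$ supported inside $(0,1)^p$, with $\int\varphi=0$ and $|\varphi|\le1$. Let $m=\lceil N^{2/(4\beta+p)}\rceil$ and $a=c_0m^{-\beta}$. For independent uniform signs $\omega_l$, put
$$g_\omega(x)=a\sum_{l\in\{0,\dots,m-1\}^p}\omega_l\,\varphi(mx-l).$$
For small $c_0$, the function $\frac12+g_\omega$ defines a member of $\Sigma(\beta)$. Using $\cosh z\le\exp(z^2/2)$, we also get
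$$\mathbf E_{\omega,\omega'}\exp(4N\langle g_\omega,g_{\omega'}\rangle)\le\exp(8N^2a^4m^{-p})\le\exp(8c_0^4)\le\tfrac32 .$$
Apply Lemma 9 with $b=a\|\varphi\|_1\asymp r_N(2\beta)$. Since $\bar\beta>2\beta$, we have $Lr_N(\bar\beta)\le b/8$ for large $N$. □

**Proof of Theorem 5.** Form $k$ disjoint blocks of $m=\lfloor p/k\rfloor$ coordinates. Let $\omega$ pick one coordinate uniformly from each block. Let $\theta$ equal $\alpha=\sqrt{\ln p/N}$ on these coordinates and zero elsewhere, so that $\|\theta\|_2=r$.

Then $\eta=\frac12+g_\omega$, where $g_\omega(x)=\frac12\tanh(\theta^\top x/2)$ has mean zero. By the Paley–Zygmund inequality, $|\theta^\top X|\ge r/2$ with probability at least $3/16$. Hence $\|g_\omega\|_1\ge r/48$.

Let $I$ be the set of coordinates shared by $\omega$ and $\omega'$. Given $X_I$, the variables $g_\omega(X)$ and $g_{\omega'}(X)$ are independent and have the same conditional mean $F(X_I)$. Flipping one coordinate changes $F$ by at most $\alpha/2$. The Efron–Stein inequality therefore gives
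$$\langle g_\omega,g_{\omega'}\rangle=\operatorname{Var}F\le|I|\alpha^2/16 .$$
Since $|I|$ is binomial with parameters $k$ and $1/m$, for large $N$,
$$\mathbf E_{\omega,\omega'}\exp(4N\langle g_\omega,g_{\omega'}\rangle)\le\exp(kp^{1/4}/m)\le\exp(2p^{-1/12})\le\tfrac32 .$$
Apply Lemma 9 with $b=r/48$. □

#### A.5.1 From a Learner to a Test

**Lemma 9.** *Fix $\mu$, $s\in[0,\frac16]$ and $b\in(0,\frac13]$. Let $\omega$ be a random index from a finite set, and let $\omega'$ be an independent copy. Suppose the class probabilities $\frac12+g_\omega$ satisfy*
$$\mathbf Eg_\omega=0,\qquad\|g_\omega\|_1\ge b,\qquad\mathbf E_{\omega,\omega'}\exp(4N\langle g_\omega,g_{\omega'}\rangle)\le\tfrac32 .$$
*Put $q=\frac12+2s+\frac b2$. Suppose a learner for $\operatorname{Prec}(q,s)$ has violation at most $b/8$ with probability at least $0.9$ when $\eta\equiv\frac12$. Then, for some $\omega$, its excess is at least $b/(16s+4b)$ with probability at least $\frac12$.*

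*Proof.* Again let $h(x)$ be the probability of predicting 1. When $\eta\equiv\frac12$, the violation is $(2s+\frac b2)\mathbf Eh-s$. So, with probability at least $0.9$, the output satisfies
$$\mathbf Eh\le\frac12-\frac b{16s+4b}.\tag{5}$$
Because $\mu$ is fixed, this event depends only on the learner's output.

Compare the law of the sample under $\eta\equiv\frac12$ with its mixture over $\omega$. The chi-square divergence of the mixture is $\mathbf E(1+4\langle g_\omega,g_{\omega'}\rangle)^N-1\le\frac12$. Their total variation distance is therefore below $0.36$. Hence (5) has probability at least $\frac12$ under some $\omega$.

Under that $\omega$, consider
$$h^*=\tfrac12+\tfrac14(\operatorname{sgn}g_\omega-\mathbf E\operatorname{sgn}g_\omega).$$
It takes values in $[0,1]$, with $\mathbf Eh^*=\frac12$ and $\mathbf E[h^*g_\omega]\ge b/4$. Its violation is at most $\frac12(2s+\frac b2)-\frac b4-s=0$. So the optimal coverage is at least $\frac12$, and (5) gives the claimed excess. □

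### A.6 Proof of Proposition 6

We use a Baire category argument, a classical obstruction to consistency (cf. [13]). Let
$$\mathcal K=\Big\{\eta\in L_2[0,1]:\ 0\le\eta\le q,\ \textstyle\int\eta=q/2\Big\}.$$
In the weak topology, $\mathcal K$ is compact and metrizable.

Let $F_N(\eta)$ be the learner's expected coverage. It is a finite sum of integrals of fixed bounded functions against tensor products of $\eta$ and $1-\eta$. Tensor products of bounded weakly convergent sequences converge weakly, so $F_N$ is continuous on $\mathcal K$.

For $\eta\in\mathcal K$, the violation of $h$ is $\mathbf E[h(q-\eta)]$, and the integrand is nonnegative. The optimal coverage is therefore $F(\eta)=\mu(\eta=q)$. Vanishing violation forces the coverage of $\{\eta<q\}$ to vanish. Hence a consistent learner would have $F_N\to F$ pointwise on $\mathcal K$. By Baire's theorem, $F$ would then have a point of continuity.

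However, $F=0$ on the dense set of functions $(1-t)\eta+tq/2$, with $\eta\in\mathcal K$ and $t\in(0,1]$. Also, $F=\frac12$ on the $\{0,q\}$-valued members of $\mathcal K$. These are dense too: on each interval of a fine partition, replace $\eta$ by a $\{0,q\}$-valued function with the same integral. So $F$ is nowhere continuous, a contradiction. □
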